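# Arbitrary Finite-State Channels with Feedback and State Known at the Encoder: Capacity and the Cost of a Finite Auxiliary Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-state channels (FSCs) with noiseless feedback whose state is observed causally by the encoder. Shemuel, Sabag and Permuter found the capacity of strongly connected FSCs in terms of an auxiliary process with either unbounded memory or an unbounded alphabet. We strengthen their theorem in two ways. First, we remove the connectivity assumption: we determine the capacity of every FSC, and the limiting optimal error probability at all but finitely many rates. Second, we show that a first-order auxiliary process, consisting of a Shannon strategy and a $k$-valued memory, determines the capacity to within $O(|\mathcal S|\,k^{-2/(|\mathcal S|-1)})$, where $|\mathcal S|\ge2$ is the number of states and the constant is absolute. This order in $k$ is optimal in the worst case over channels with a given number of states. For every $|\mathcal S|\ge3$ and $\eta>0$, we also construct one fixed channel whose loss is at least of order $k^{-2/(|\mathcal S|-2)-\eta}$. Hence no exact cardinality bound exists in general.

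**Index Terms:** cardinality bounds, channel capacity, channels with feedback, dynamic programming, finite-state channel, strong converse.

## I. Introduction

When the encoder of a memoryless channel causally observes an i.i.d. state, capacity is attained by coding over *strategies*, that is, maps from states to inputs [1]. Shemuel, Sabag and Permuter [2] extended this result to strongly connected finite-state channels (FSCs) with feedback. Their model includes energy harvesting, finite state look-ahead and unifilar channels.

The capacity theorem of [2] has two equivalent forms. In the first, the auxiliary random variables (RVs) are strategies, and each depends on all the previous ones. In the second, they form a first-order Markov process given the outputs, but their alphabet stores the whole past. Fixing a finite alphabet in the second form gives a finite-dimensional dynamic program (DP), whose value is a lower bound on the capacity.

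This leaves two questions. The first is the capacity without connectivity. For that case [2] gives lower and upper bounds in the style of [3], and these need not meet. The second is whether a finite auxiliary alphabet suffices and, if not, how much it loses.

Answers to the second question are known for particular channels. Unifilar channels need no auxiliary RV [4], and a finite alphabet suffices when the state is a noisy version of the last output [5]. Gorle, Ho and Weissman [6] recently proved that the finite-alphabet rate found in [2] for a look-ahead channel equals its capacity. For the binary energy-harvesting channel, [7] gives convergent bounds with growing alphabets. That paper also names the missing cardinality bound as the obstacle to a general single-letter upper bound. The general DP of Tatikonda and Mitter [8] operates on distributions of beliefs and is therefore infinite-dimensional.

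We answer both questions. The capacity of an arbitrary FSC is a max-min of the capacities of finitely many strongly connected subchannels. An auxiliary alphabet of size $O(\epsilon^{-(|\mathcal S|-1)/2})$ determines it to within $\epsilon$, with a constant depending only on the numbers of inputs and states. By comparison, restarting the construction of [2] every $O(1/\epsilon)$ steps gives an alphabet that is exponential in $1/\epsilon$. Our exponent is optimal for a bound on the memory that is uniform over channels. Moreover, there is a three-state channel for which no finite alphabet is exact.

Several ingredients come from earlier work:

- The subchannels are the end components of Markov decision theory [9], and our converse adapts the classical strong converse with feedback [10].
- The exponent $2/(|\mathcal S|-1)$ is the one found by Kartowsky and Tal [11], [12] for quantizing a single posterior distribution. Here the quantizer must preserve the value of the entire remaining transmission. We therefore quantize the belief together with a gradient, in the spirit of Dudley's approximation of convex bodies [13].
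- The elimination of past states follows an idea of Derman and Strauch [14].
- Our examples store digits in a state distribution, as probabilistic automata do [15]. Such automata were embedded in channels in [16].

Section II describes the setting, and Section III states the results. Section IV proves the finite-alphabet bound, and Section V gives the examples that show its optimality. Section VI proves the capacity theorem, and Section VII concludes. Three lemmas are proved in the appendices.

## II. The Communication Setup and Preliminaries

### A. Notation

We write $x^n=(x_1,\dots,x_n)$ and $[i:j]=\{i,\dots,j\}$. Logarithms are natural, $h$ is the binary entropy function, and $D(\cdot\|\cdot)$ is relative entropy. The directed information and the causally conditioned distribution are
$$I(U^N\to Y^N)=\sum_{i=1}^N I(U^i;Y_i|Y^{i-1}),\qquad P(u^N\|y^{N-1})=\prod_{i=1}^NP(u_i|u^{i-1},y^{i-1}).$$

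### B. The Setting

A FSC is a kernel $W(y,s^+|x,s)$ on finite alphabets $\mathcal X,\mathcal Y,\mathcal S$, together with an initial distribution $P_{S_0}$. Throughout, $d=|\mathcal S|-1$. Given the message and the past, $(Y_i,S_i)$ has law $W(\cdot|X_i,S_{i-1})$. The input $X_i$ is a function of the message, $S_0^{i-1}$ and $Y^{i-1}$. The decoder observes only $Y^N$.

Let $P_c^*(N,R)$ be the largest probability of correct decoding for $\lceil e^{NR}\rceil$ equiprobable messages and blocklength $N$. The capacity $C_{\text{fb-csi}}$ is the supremum of the rates $R$ for which $P_c^*(N,R)\to1$.

Draw an edge $s\to s^+$ if some input moves $s$ to $s^+$ with positive probability. The FSC is *strongly connected* if this graph is. A *plan* is a sequence of maps $x_i=\sigma_i(s_0^{i-1},y^{i-1})$. Thus a code assigns a plan to each message.

### C. Finite-Alphabet Policies

Let $\mathcal A$ be the set of strategies $a:\mathcal S\to\mathcal X$. With $X_i=A_i(S_{i-1})$, define
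$$C_N=\frac1N\max_{P(a^N\|y^{N-1})}I(A^N\to Y^N).$$
By [2, Th. 1], every strongly connected FSC satisfies
$$C_{\text{fb-csi}}=\lim_{N\to\infty}C_N.\tag{1}$$

A *$k$-policy* is a sequence of kernels $P(u_i|u_{i-1},y^{i-1})$, where $U_i=(A_i,V_i)\in\mathcal A\times[1:k]$, $X_i=A_i(S_{i-1})$, and $U_0$ is constant. Optimizing over $k$-policies, define
$$C_{N,k}=\frac1N\max\sum_{i=1}^NI(U_i,U_{i-1};Y_i|Y^{i-1}),\qquad
\rho_k=\sup\,\liminf_{N\to\infty}\frac1N\sum_{i=1}^NI(U_i,U_{i-1};Y_i|Y^{i-1}).$$
These are the expression of [2, Th. 2] and the optimal average reward of the DP of [2, Th. 4], with $|\mathcal U|=k|\mathcal X|^{|\mathcal S|}$. Conversely, a policy with $|\mathcal U|\le k$ and any function $x=f(u,s)$ becomes a $k$-policy under $u\mapsto(f(u,\cdot),u)$.

### D. End Components

For $s\in\mathcal K\subseteq\mathcal S$, let $\mathcal X_{\mathcal K}(s)$ be the set of inputs that move $s$ into $\mathcal K$ with probability one. Suppose that these sets are all nonempty. Then $W_{\mathcal K}$ denotes the FSC on the states $\mathcal K$ in which every input outside $\mathcal X_{\mathcal K}(s)$ acts as a fixed member of $\mathcal X_{\mathcal K}(s)$.

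A nonempty set $\mathcal K$ is an *end component* if $W_{\mathcal K}$ is defined and strongly connected. The union of two intersecting end components is again one, so the maximal ones are disjoint. We call these simply *components*. We write $C(\mathcal K)$ for the limit in (1), and $\rho_k(\mathcal K)$ for $\rho_k$, both computed for $W_{\mathcal K}$ with a uniform initial state.

For a family $\mathcal F$ of components, let $p(\mathcal F)$ be the supremum, over plans of all lengths, of the probability that the state visits a member of $\mathcal F$. This is an ordinary reachability value of a finite Markov decision process.

## III. Main Results

The first theorem removes the connectivity assumption.

**Theorem 1 (Capacity).** *For every FSC and every initial distribution,*
$$C_{\text{fb-csi}}=\max_{\mathcal F:\,p(\mathcal F)=1}\ \min_{\mathcal K\in\mathcal F}C(\mathcal K).\tag{2}$$
*Moreover, for every $R>0$ that differs from all the numbers $C(\mathcal K)$,*
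$$\lim_{N\to\infty}P_c^*(N,R)=p\big(\{\mathcal K:C(\mathcal K)>R\}\big).\tag{3}$$

The proof is given in Section VI. A strongly connected FSC has the single component $\mathcal S$. In that case (2) reduces to (1), and (3) adds a strong converse.

Without connectivity, (1) is false. For example, take two equiprobable absorbing states, one giving a noiseless binary channel and the other erasing every input. Then $C_N=\frac12\ln2$, while the capacity is zero.

The next theorem combines a finite alphabet with first-order memory.

**Theorem 2 (Finite Alphabet).** *Let $\ell\ge1$ be an integer and let $k\ge|\mathcal S|(11\ell)^d$. For every FSC and every $N$,*
$$C_N-\frac d{\ell^2}\le C_{N,k}\le C_N.\tag{4}$$
*Furthermore,*
$$0\le C_{\text{fb-csi}}-\max_{\mathcal F:\,p(\mathcal F)=1}\ \min_{\mathcal K\in\mathcal F}\rho_k(\mathcal K)\le\frac d{\ell^2}.\tag{5}$$
*If the FSC is strongly connected, then $\rho_k\le C_{\text{fb-csi}}\le\rho_k+d/\ell^2$ for every initial distribution.*

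The proof is given in Section IV. For $d\ge1$ and $k\ge22^d$, the choice $\ell=\lfloor k^{1/d}/22\rfloor$ bounds the loss by
$$44^2\,d\,k^{-2/d}.\tag{6}$$
Thus the DP of [2] bounds the capacity from above as well as from below. The bound (6) does not depend on the transition probabilities, on mixing times, or on $\mathcal X$ and $\mathcal Y$.

For a strongly connected FSC, define
$$\Delta_k=C_{\text{fb-csi}}-\limsup_{N\to\infty}C_{N,k},$$
so that $0\le\Delta_k\le C_{\text{fb-csi}}-\rho_k$.

**Theorem 3 (Optimal Order).** *For all $d\ge1$ and $k\ge1$, there is a strongly connected FSC with $d+1$ states such that*
$$\Delta_k\ge10^{-12}(d+1)^{-4}k^{-2/d}.$$
*Hence, for fixed $d$, the supremum of $\Delta_k$ over strongly connected FSCs with $d+1$ states is $\Theta(k^{-2/d})$ as $k\to\infty$.*

The channel in Theorem 3, including its input and output alphabets, depends on $k$. The next theorem concerns one fixed channel.

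**Theorem 4 (No Exact Cardinality Bound).** *For all $d\ge2$ and $\eta>0$, there exist a strongly connected FSC with $d+1$ states and rational transition probabilities, and a constant $c>0$, such that*
$$\Delta_k\ge c\,k^{-2/(d-1)-\eta}\qquad\text{for all }k\ge1.$$

Theorems 3 and 4 are proved in Section V. Together, (1), (4) and Theorem 4 give the following.

**Corollary 1.** *The identity $C_{\text{fb-csi}}=\lim_NC_{N,k_N}$ holds for all strongly connected FSCs if and only if $k_N\to\infty$.*

**Remark 1.** The parameter $k$ is not the size of a $Q$-graph [17]. A $Q$-graph compresses the output history, whereas a $k$-policy may use all of $y^{i-1}$. The losses in Theorems 3 and 4 come only from the limited memory of past strategies.

## IV. Capacity Computation with a Finite Alphabet

In this section we define a value function, show that it is nearly preserved by quantization, and deduce Theorem 2.

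### A. The Value Function

Let $\mathcal P_n(s)$ be the convex hull of the laws of $Y^n$ produced by plans from the initial state $s$. Let $(\Theta,S)$ be a pair of finite RVs with $S\in\mathcal S$. An *extension* of this pair consists of a finite RV $\Omega$ and an output $Y^n$ such that:

- $\Theta$ is a function of $\Omega$;
- $\Omega-\Theta-S$ is a Markov chain;
- $P_{Y^n|\Omega=\omega,S=s}\in\mathcal P_n(s)$ for all $\omega$ and $s$.

Define $F_n(\Theta,S)=\sup I(\Omega;Y^n)$ over all extensions, with $F_0=0$. When $\Theta$ is constant, we write $F_n(b)$ if $S\sim b$ and $F_n(s)$ if $S=s$. The notation $F_n(\Theta,S\,|\,y)$ refers to the conditional law of the pair given $y$.

A plan observes $s_0$. Hence any choice of one law from each $\mathcal P_n(s)$ is realized by a single random plan that is independent of the initial state. Given an extension, draw such a plan $\Sigma$ according to $\Omega$. Then $\Omega-(\Theta,\Sigma)-Y^n$, and therefore
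$$F_n(\Theta,S)=\max_{P(\sigma|\theta)}I(\Theta,\Sigma;Y^n).\tag{7}$$
In particular, the supremum is attained.

**Lemma 1.**

1) *For every $(\Theta,S_0)$ and $n\ge1$ there is a kernel $P(a|\theta)$ such that, with $X_1=A(S_0)$,*
$$F_n(\Theta,S_0)\le I(\Theta,A;Y_1)+\sum_{y_1}P(y_1)F_{n-1}\big((\Theta,A),S_1\,|\,y_1\big).$$

2) *$F_N(P_{S_0})=NC_N$.*

3) *Let $T$ be the law of $Y^n$ in an optimal extension. For every $\omega$ of positive probability and all $Q_s\in\mathcal P_n(s)$,*
$$D\Big(\sum_sP(s|\omega)Q_s\,\Big\|\,T\Big)\le D(P_{Y^n|\omega}\|T).\tag{8}$$

4) *If the FSC is strongly connected, there is a constant $c_0$ such that $F_n(\Theta,S)\ge F_n(b)-c_0$ for all $n$, $(\Theta,S)$ and $b$.*

The proof is given in Appendix A. By parts 2 and 4, the value function $F_n^{\mathcal K}$ of $W_{\mathcal K}$ satisfies
$$F_n^{\mathcal K}(s)/n\to C(\mathcal K)\qquad\text{for every }s\in\mathcal K.\tag{9}$$

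### B. Quantization

The main point of the next lemma is that its loss does not grow with $n$.

**Lemma 2.** *For every FSC, pair $(\Theta,S)$ and integers $n,\ell\ge1$, there is a RV $V$ with at most $|\mathcal S|(11\ell)^d$ values such that $V-\Theta-S$ and*
$$F_n(V,S)\ge F_n(\Theta,S)-d/\ell^2.$$

*Proof.* We use the following inequality twice. If $\beta$ is a probability vector and $P_i\ll R_i\ll T$ are distributions, then
$$D\Big(\sum_i\beta_iP_i\,\Big\|\,T\Big)\ge\sum_i\beta_i\sum_yP_i(y)\ln\frac{R_i(y)}{T(y)}-H(\beta).\tag{10}$$
It follows from $D(P\|T)\ge\sum P\ln(R/T)$ with $R=\sum_i\beta_iR_i\ge\beta_iR_i$.

Fix an optimal extension and discard the values $\omega$ of probability zero. Write
$$b_\omega(s)=P(s|\omega),\qquad P_{\omega,s}=P_{Y^n|\omega,s},\qquad P_\omega=P_{Y^n|\omega},\qquad T=P_{Y^n}.$$

*Step 1: A gradient bound.* When $b_\omega(s)>0$, define
$$g_\omega(s)=\sum_yP_{\omega,s}(y)\ln\frac{P_\omega(y)}{T(y)},\qquad\lambda_s=\max_{Q\in\mathcal P_n(s)}D(Q\|T).$$
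The number $\lambda_s$ is finite by (8). Omitting terms with $b_\omega(s)=0$, we have
$$D(P_\omega\|T)=\sum_sb_\omega(s)g_\omega(s),\qquad g_\omega(s)\le D(P_{\omega,s}\|T)\le\lambda_s.\tag{11}$$

Fix $\omega$ and $s$, and put $\beta=b_\omega(s)>0$. In the mixture $P_\omega$, replace $P_{\omega,s}$ by a law $Q$ that attains $\lambda_s$. Apply (10) to the new mixture, using $R_i=Q$ for this part and $R_i=P_\omega$ for the rest. Its divergence from $T$ is at least
$$D(P_\omega\|T)-\beta g_\omega(s)+\beta\lambda_s-h(\beta).$$
By (8), it follows that $\lambda_s-g_\omega(s)\le h(\beta)/\beta\le1+\ln(1/\beta)$. Consequently
$$w_\omega(s)\triangleq\lambda_s-g_\omega(s)-\ln b_\omega(s)\in\Big[0,\ 1+2\ln\frac1{b_\omega(s)}\Big].\tag{12}$$

*Step 2: The quantizer.* Let $\tau=16^{-\ell}$. For each $\omega$, choose a state $s^*$ that maximizes $b_\omega$. Call a state $s\ne s^*$ *light* if $b_\omega(s)\le\tau$. Every other state $s\ne s^*$ has a *level* $j\in[0:2\ell-1]$, defined by $4^{-j-1}<b_\omega(s)\le4^{-j}$. For such a state put
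$$\xi_\omega(s)=2^jb_\omega(s)-2^{-j}\big(w_\omega(s)-w_\omega(s^*)\big).$$

By (12), both $w_\omega(s)$ and $w_\omega(s^*)$ lie in $[0,4+3j]$. Hence $\xi_\omega(s)$ lies in an interval of length $2^{-j}(9+6j)$ that depends only on $j$. Divide this interval into as few subintervals of length at most $4/\ell$ as possible.

Let $V$ record $s^*$ and, for each $s\ne s^*$, either the fact that $s$ is light or its level and subinterval. The number of possibilities for one state $s$ is at most
$$1+\sum_{j=0}^{2\ell-1}\Big(1+\frac\ell4\,2^{-j}(9+6j)\Big)\le1+2\ell+7.5\ell\le11\ell.$$
So $V$ has the required cardinality. Since $V$ is a function of $\Omega$, we have $V-\Theta-S$.

*Step 3: An extension of $(V,S)$.* Given $V=v$, the state $s^*$, the levels and the set $\mathcal L$ of light states are fixed. Let $\mathbb E_v$ and $\operatorname{Cov}_v$ refer to this conditioning. Abbreviate $b_\Omega(s)$, $g_\Omega(s)$ and $w_\Omega(s)$ by $b_s$, $g_s$ and $w_s$, and put $\bar b_s=\mathbb E_vb_s$.

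Given $V=v$, draw the following independently:

- a state $S\sim\bar b$;
- an index $\Omega\sim P(\omega|v)$;
- for each $s\in\mathcal L$ with $\bar b_s>0$, an index $\Omega_s$ with law $P(\omega|v)b_\omega(s)/\bar b_s$.

If $S=s$, generate the output from $P_{\Omega,s}$ when $s\notin\mathcal L$, and from $P_{\Omega_s,s}$ when $s\in\mathcal L$. Then $\Omega'=(\Omega,(\Omega_s)_s)$ defines an extension of $(V,S)$. Denote its conditional output laws by $P'_{\Omega'}$ and their average by $T'$. We have
$$F_n(V,S)\ge\mathbb E\,D(P'_{\Omega'}\|T)-D(T'\|T).\tag{13}$$

For the first term,
$$
\begin{aligned}
\mathbb E_vD(P'_{\Omega'}\|T)
&\overset{(a)}{\ge}\sum_{s\notin\mathcal L}\bar b_s\,\mathbb E_vg_s+\sum_{s\in\mathcal L}\bar b_s\,\mathbb E_vD(P_{\Omega_s,s}\|T)-|\mathcal L|\tau\big(1+\ln\tfrac1\tau\big)\\
&\overset{(b)}{\ge}\mathbb E_vD(P_\Omega\|T)-\sum_{s\notin\mathcal L}\operatorname{Cov}_v(b_s,g_s)-|\mathcal L|\tau\big(1+\ln\tfrac1\tau\big),
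\end{aligned}
$$
where

(a) is (10), with $R_i=P_\Omega$ for the non-light states taken together and $R_i=P_{\Omega_s,s}$ for each light state. The entropy of the weights is at most $\sum_{s\in\mathcal L}\bar b_s(1+\ln(1/\bar b_s))$, and $\bar b_s\le\tau$;

(b) follows from (11) and the law of $\Omega_s$, which give $\bar b_s\mathbb E_vD(P_{\Omega_s,s}\|T)\ge\mathbb E_v[b_sg_s]$.

For the second term, both $T$ and $T'$ are mixtures of the laws $P_{\omega,s}$. In $T$ the weight of $(\omega,s)$ is $P(\omega)b_\omega(s)$. In $T'$ it is the same for light $s$, and it is $P(\omega)\bar b_s$ otherwise. Data processing and the inequality $\bar b_s\ln\bar b_s\le\mathbb E_v[b_s\ln b_s]$ give
$$D(T'\|T)\le\sum_vP(v)\sum_{s\notin\mathcal L}\bar b_s\,\mathbb E_v\ln\frac{\bar b_s}{b_s}\le\sum_vP(v)\sum_{s\notin\mathcal L}\operatorname{Cov}_v(b_s,\ln b_s).$$

*Step 4: The loss.* Recall that $g_s+\ln b_s=\lambda_s-w_s$ and $\sum_sb_s=1$. By (13) and the two estimates above, $F_n(\Theta,S)-F_n(V,S)$ is at most the average over $v$ of
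$$\sum_{s\notin\mathcal L,\ s\ne s^*}\operatorname{Cov}_v(b_s,\,w_{s^*}-w_s)+\sum_{s\in\mathcal L}\Big[\operatorname{Cov}_v(b_s,w_{s^*})+\tau\big(1+\ln\tfrac1\tau\big)\Big].$$

Any two RVs satisfy $\operatorname{Cov}(Z_1,Z_2)\le\frac14\operatorname{Var}(Z_1+Z_2)$. So each term of the first sum is at most $\frac14\operatorname{Var}_v\xi_\Omega(s)$. This is at most $1/\ell^2$, because $\xi_\Omega(s)$ lies in an interval of length $4/\ell$.

For a light state, $b_s\le b_{s^*}$ and (12) give $0\le b_sw_{s^*}\le\tau(1+2\ln\frac1\tau)$. So each term of the second sum is at most
$$\tau\big(2+3\ln\tfrac1\tau\big)\le11\ell\,16^{-\ell}\le1/\ell^2.$$
The two sums contain $d$ terms in total. ∎

### C. Proof of Theorem 2

Under a $k$-policy, $P(y_i|u^i,y^{i-1})$ depends on $u^i$ only through $a^i$. Hence
$$\sum_{i=1}^NI(U_i,U_{i-1};Y_i|Y^{i-1})\le I(U^N\to Y^N)=I(A^N\to Y^N)\le NC_N.\tag{14}$$

For the lower bound we construct the policy recursively. Given $y^{i-1}$, apply Lemma 2 with $n=N-i+1$ to the conditional law of $(U_{i-1},S_{i-1})$. This yields $P(v_i|u_{i-1},y^{i-1})$. Then apply Lemma 1, part 1, to the conditional law of $(V_i,S_{i-1})$. This yields $P(a_i|v_i,y^{i-1})$.

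With $\Phi_i=\sum_{y^i}P(y^i)F_{N-i}(U_i,S_i\,|\,y^i)$, the two lemmas give
$$\Phi_{i-1}\le\frac d{\ell^2}+I(U_i;Y_i|Y^{i-1})+\Phi_i.$$
Since $\Phi_0=NC_N$ and $\Phi_N=0$, summing over $i$ proves (4).

Suppose now that the FSC is strongly connected. Repeat the construction on consecutive blocks of length $n$, starting each block from the current conditional law of $(U_i,S_i)$. By Lemma 1, part 4, each block earns at least $nC_n-c_0-nd/\ell^2$. Letting $n\to\infty$ gives $\rho_k\ge C_{\text{fb-csi}}-d/\ell^2$, while (14) gives $\rho_k\le C_{\text{fb-csi}}$.

Applying these bounds to each $W_{\mathcal K}$ and using (2) proves (5). The proof of (2) in Section VI does not use Theorem 2. ∎

## V. Examples

In the channels below, the encoder gains by writing hidden labels into the state and later sending the same labels openly. The openly sent labels should be unpredictable, since they carry information. A small memory cannot meet both requirements.

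### A. Write-Read-Test Channels

Let $\mathcal S=[1:d+1]$ with $d\ge1$, and define
$$\delta=\frac1{32|\mathcal S|},\qquad\alpha=\frac1{8|\mathcal S|^2},\qquad G(\theta)=\ln2-h\big(\tfrac12+\theta\big).$$
The function $G$ is even and convex. On $[0,\delta]$ it satisfies $G(\theta)\le4\theta^2$, $G'(\theta)\ge4\theta$ and $G''(\theta)\le5$.

Let $\mathcal Z$ be a finite abelian group. An *operation* $o$ consists of a type in $\{\mathsf w,\mathsf r,\mathsf t\}$ (write, read or test) and a label $z\in\mathcal Z$. Each operation has a bias vector $\theta_o\in[0,\delta]^{\mathcal S}$ and a stochastic matrix $P_o$ whose entries are at least $1/(2|\mathcal S|)$. We require that:

- for a write, $\theta_o$ is a constant vector, and either $\theta_o=0$ or all rows of $P_o$ are equal;
- for a read, $\theta_o=0$;
- for a test, all rows of $P_o$ are uniform.

An input consists of an operation, a bit $e$ and, for a write only, a mask $g\in\mathcal Z$. In state $s$, the channel sets $c=e$ with probability $\frac12+\theta_o(s)$, and $c=1-e$ otherwise. According to the type, it outputs
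$$(\mathsf w,\,c,\,g+cz),\qquad(\mathsf r,\,c,\,z)\qquad\text{or}\qquad(\mathsf t,\,c,\,z).$$
Independently of $c$, the next state is drawn from $P_o(s,\cdot)$. The initial state is uniform. Every such channel is strongly connected.

The *score* of a sequence of operations is
$$\sum_iG(\langle b_{i-1},\theta_{o_i}\rangle),\qquad\text{where $b_0$ is uniform and }b_i=b_{i-1}P_{o_i}.$$
For $\mathbf z\in\mathcal Z^L$ and $\boldsymbol\zeta\in\mathcal Z^{L+1}$, let $\Gamma(\mathbf z,\boldsymbol\zeta)$ be the score of writing $z_1,\dots,z_L$, reading $\zeta_1,\dots,\zeta_L$, and then testing with $\zeta_{L+1}$.

**Lemma 3.** *Let $L\ge1$ and $0<\gamma\le\delta/2$. Suppose that a map $\mathbf z^*:\mathcal Z^{L+1}\to\mathcal Z^L$ has the following properties:*

1) *$\Gamma(\mathbf z,\boldsymbol\zeta)\le\Gamma(\mathbf z^*(\boldsymbol\zeta),\boldsymbol\zeta)-\gamma$ whenever $\mathbf z\ne\mathbf z^*(\boldsymbol\zeta)$;*

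2) *for every fixed $\zeta_1$ and independent uniform $\zeta_2,\dots,\zeta_{L+1}$, no value of $\mathbf z^*(\boldsymbol\zeta)$ has probability above $2^{-|\mathcal S|-1}/k$.*

*Then $\Delta_k\ge\gamma\,8^{-2L-3}$.*

The proof is given in Appendix B.

In both constructions we describe a distribution $b$ by $t=(b(s)-1/|\mathcal S|)_{s\le d}\in\mathbb R^d$. Every distribution has $\|t\|_1\le2$. Conversely, any $t$ with $\|t\|_1\le1/(2|\mathcal S|)$ describes a distribution whose entries are at least $1/(2|\mathcal S|)$. An affine map that sends the first ball into the second therefore defines an admissible matrix $P_o$.

Labels are vectors with entries in $[0:B-1]$, added modulo $B$. We write $\hat z=z/B$, and $|\cdot|$ denotes the Euclidean norm of a vector.

### B. Proof of Theorem 3

Take $\mathcal Z=\mathbb Z_B^d$ with $B=\lceil8k^{1/d}\rceil$. Put $\varepsilon=\alpha\delta/12$ and $\beta=\frac\varepsilon2G'(\delta/2)\ge\varepsilon\delta$. The operations are as follows.

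- Writing $z$ maps every $t$ to $\alpha\hat z$. Its bias $\theta$ solves $G(\theta)=\beta(d-|\hat z|^2)$. A solution in $[0,\delta]$ exists because $\beta d\le\frac\delta2G'(\delta/2)\le G(\delta)$.
- Every read maps $t$ to $t/2$. Its matrix is the average of the identity and the uniform matrix, so it is admissible.
- The bias of the test $\zeta$ is defined by $\langle b,\theta\rangle=\frac\delta2+\frac\delta6\langle\hat\zeta,\,t-\frac\alpha2\hat\zeta\rangle$. This lies in $[0,\delta]$ for every $b$.

Let $L=1$ and $\mathbf z^*(\boldsymbol\zeta)=\zeta_2$. Then
$$\Gamma(z,\boldsymbol\zeta)=\beta(d-|\hat z|^2)+G\big(\tfrac\delta2+\varepsilon\langle\hat\zeta_2,\hat z-\hat\zeta_2\rangle\big).$$
Expanding $G$ at $\delta/2$ gives, for $z\ne\zeta_2$,
$$\Gamma(z,\boldsymbol\zeta)-\Gamma(\zeta_2,\boldsymbol\zeta)\le-\big(\beta-\tfrac52\varepsilon^2d\big)|\hat z-\hat\zeta_2|^2\le-\frac{\varepsilon\delta}{2B^2}.$$
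So the first condition of Lemma 3 holds with $\gamma=\alpha\delta^2/(24B^2)$. The second holds because $B^d\ge8^dk\ge2^{|\mathcal S|+1}k$. Since $B\le9k^{1/d}$,
$$\Delta_k\ge8^{-5}\gamma\ge10^{-12}|\mathcal S|^{-4}k^{-2/d}.$$
The matching upper bound is (6). ∎

### C. Proof of Theorem 4

Fix an integer $B\ge24|\mathcal S|$, take $\mathcal Z=\mathbb Z_B^{d-1}$, and write $t=(p,q)\in\mathbb R^{d-1}\times\mathbb R$. Writes and reads have zero bias and act by
$$
\begin{aligned}
\text{write }z:&\quad(p,q)\mapsto\Big(\frac pB+\alpha\hat z,\ \ \frac q{B^2}-\frac{2\langle p,\hat z\rangle}B-\alpha|\hat z|^2\Big),\\
\text{read }\zeta:&\quad(p,q)\mapsto\Big(\frac{\alpha p}B,\ \ \alpha\big(q+2\langle p,\hat\zeta\rangle\big)\Big).
\end{aligned}
$$
When $\|t\|_1\le2$, the images have $\ell_1$-norms at most $6/B+2\alpha d$ and $6\alpha$, respectively. Both are at most $1/(2|\mathcal S|)$.

Every test has bias $\delta$ in state $d$ and $\delta/2$ in the other states, so that $\langle b,\theta\rangle=\frac\delta2(1+1/|\mathcal S|+q)$. This channel is rational and does not depend on $k$ or $L$.

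Put
$$\mathbf x=\sum_{i=1}^LB^{-i}z_{L+1-i},\qquad\mathbf x'=\sum_{i=1}^LB^{-i}\zeta_i.$$
By induction, the $L$ writes lead from $(0,0)$ to $(\alpha\mathbf x,-\alpha|\mathbf x|^2)$. After the $L$ reads,
$$q=\alpha^{L+1}\big(2\langle\mathbf x,\mathbf x'\rangle-|\mathbf x|^2\big)=\alpha^{L+1}\big(|\mathbf x'|^2-|\mathbf x-\mathbf x'|^2\big).$$

The word $\mathbf z^*(\boldsymbol\zeta)=(\zeta_L,\dots,\zeta_1)$ gives $\mathbf x=\mathbf x'$, and every other word gives $|\mathbf x-\mathbf x'|\ge B^{-L}$. Since $G'\ge2\delta$ on $[\delta/2,\delta]$, the first condition of Lemma 3 holds with $\gamma=\delta^2\alpha^{L+1}B^{-2L}$.

The second condition holds if $B^{(d-1)(L-1)}\ge2^{|\mathcal S|+1}k$. For the least such $L$,
$$\Delta_k\ge8^{-3}\delta^2\alpha\Big(\frac\alpha{64B^2}\Big)^L\ge c\,k^{-\frac2{d-1}-\frac{\ln(64/\alpha)}{(d-1)\ln B}},$$
where $c>0$ depends only on $B$ and $d$. Taking $B$ large enough proves the theorem. ∎

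## VI. Proof of the Feedback Capacity

Call step $i$ *internal* if $S_{i-1}$ lies in a component $\mathcal K$ and $X_i\in\mathcal X_{\mathcal K}(S_{i-1})$.

**Lemma 4.** *Uniformly over plans, the expected number of non-internal steps among the first $N$ is $o(N)$.*

The proof is given in Appendix C. The lemma implies that the family of all components has $p=1$, so the maximum in (2) is over a nonempty set. The right side of (3) equals one exactly when $R$ is below the right side of (2). It therefore suffices to prove (3).

Fix $R$ as in the theorem. Let $\mathcal F=\{\mathcal K:C(\mathcal K)>R\}$, and let $\mathcal G$ be the union of its members. For a block length $n$ and a state $s$ in a component $\mathcal K$, let $\Sigma_s$ be a random plan attaining $F_n^{\mathcal K}(s)$ in (7). Denote its conditional output laws by $P_{\sigma,s}$ and their average by $T_s$. We write $Y_{(j)}$ for the output of the $j$th block.

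### A. Theorem 1: Proof of Achievability

We may assume that $\mathcal G\ne\emptyset$. By (9), for every small $\eta>0$ there is an $n$ such that
$$F_n^{\mathcal K}(s)-\ln|\mathcal S|\ge n(R+2\eta)\qquad\text{for all }s\in\mathcal K\in\mathcal F.$$

The encoder first runs a plan of fixed length $t$ for which $P(S_t\in\mathcal G)\ge p(\mathcal F)-\eta$. Such a plan exists because the state can be kept in a component once it is there. The encoder then uses $\lfloor(N-t)/n\rfloor$ blocks.

Draw independent copies $\Sigma_{m,j,s}$ of $\Sigma_s$ for all messages $m$, blocks $j$ and states $s\in\mathcal G$. If block $j$ starts in $s\in\mathcal K\in\mathcal F$, the encoder runs $\Sigma_{m,j,s}$, replacing inputs as in the definition of $W_{\mathcal K}$. At all other times it sends a fixed input. The decoder computes, with $0/0=0$,
$$\Lambda_m=\prod_j\frac1{|\mathcal S|}\sum_{s\in\mathcal G}\frac{P_{\Sigma_{m,j,s},\,s}(Y_{(j)})}{T_s(Y_{(j)})},$$
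and looks for a unique $m$ with $\Lambda_m\ge e^{N(R+\eta)}$.

The plans of a wrong message $m$ are independent of the output, so $\mathbb E\Lambda_m\le1$. By Markov's inequality, the probability that some wrong message passes the threshold is at most $e^{-N\eta}$.

For the true message, suppose that $S_t\in\mathcal G$. In the $j$th factor keep only the term of the state in which block $j$ starts. The logarithms of these terms are bounded, and each has conditional mean at least $n(R+2\eta)$ given the earlier blocks. By Chebyshev's inequality for martingales, the true message passes the threshold with probability tending to one.

Some realization of the codebook does at least as well as the average. Hence $\liminf_NP_c^*(N,R)\ge p(\mathcal F)-\eta$, and $\eta$ is arbitrarily small. ∎

### B. Theorem 1: Proof of Converse

Every component outside $\mathcal F$ has $C(\mathcal K)<R$. By (9), we can choose $\eta\in(0,R/3)$ and $n$ such that
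$$F_n^{\mathcal K}(s)+\ln(|\mathcal S|+1)+2\le n(R-3\eta)\qquad\text{for all }s\in\mathcal K\notin\mathcal F.$$
Let $T$ be the equal-weight mixture of the corresponding laws $T_s$ and the uniform law on $\mathcal Y^n$. Averaging (8) gives $D(Q\|T_s)\le F_n^{\mathcal K}(s)$ for every output law $Q$ that a plan produces on $W_{\mathcal K}$ from $s$. For $s\in\mathcal K\notin\mathcal F$, such a law therefore satisfies
$$D(Q\|T)+2\le n(R-3\eta).\tag{15}$$

Take any code and pad it to $\lceil N/n\rceil$ blocks. Call a block *confined* if it starts in a component $\mathcal K\notin\mathcal F$ and all its steps are internal.

Given the message and all earlier states and outputs, the encoder follows a plan during block $j$. If the block starts in $\mathcal K\notin\mathcal F$, let $Q_j$ be the output law of this plan on $W_{\mathcal K}$. The two channels agree on internal steps, so
$$P(Y_{(j)}=y,\ \text{block $j$ confined}\mid\text{past})\le Q_j(y).\tag{16}$$

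Define
$$Z_j=\begin{cases}T(Y_{(j)})\big/\big(2Q_j(Y_{(j)})\big),&\text{if block $j$ is confined},\\ T(Y_{(j)})/2,&\text{otherwise.}\end{cases}$$
By (16), $\mathbb E[Z_j\mathbb 1\{Y_{(j)}=y\}\mid\text{past}]\le T(y)$ for every $y$. Iterating over the blocks and summing over the disjoint decoding sets gives
$$\sum_m\mathbb E\Big[\mathbb 1\{\hat m=m\}\prod_jZ_j\,\Big|\,m\Big]\le1.$$
Consequently,
$$P\Big(\text{correct decoding},\ -\sum_j\ln Z_j\le N(R-\eta)\Big)\le e^{-N\eta}.\tag{17}$$

It remains to bound $-\sum_j\ln Z_j$. A confined block contributes at most
$$\xi_j=\ln2+\ln^+\frac{Q_j(Y_{(j)})}{T(Y_{(j)})}.$$
Set $\xi_j=0$ for the other blocks. The $\xi_j$ are bounded because $T>0$. Since $\sum Q\ln^+(Q/T)\le D(Q\|T)+1$, (15) and (16) bound their conditional means by $n(R-3\eta)$. Thus $\sum_j\xi_j\le N(R-2\eta)$ with probability $1-o(1)$.

Each block that is not confined contributes at most the constant $\ln(2/\min T)$. If the state never visits $\mathcal G$, every such block contains a non-internal step. By Lemma 4 and Markov's inequality, these blocks then contribute at most $N\eta$, except on an event of probability $o(1)$.

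All these estimates are uniform over codes, and the state visits $\mathcal G$ with probability at most $p(\mathcal F)$. With (17), this gives $P_c^*(N,R)\le p(\mathcal F)+o(1)$. ∎

## VII. Conclusions

The feedback capacity with causal state information at the encoder was determined for every FSC. It can be approximated by finitely many finite-dimensional DPs with error $O(|\mathcal S|k^{-2/(|\mathcal S|-1)})$, and this order in $k$ is optimal in the worst case. A fixed three-state channel already rules out an exact cardinality bound.

Two questions about fixed channels remain open. For $|\mathcal S|\ge3$, the results place the slowest possible convergence exponent between $2/(|\mathcal S|-1)$ and $2/(|\mathcal S|-2)$, but do not determine it. For $|\mathcal S|=2$, they do not decide whether each channel has some finite alphabet that is exact.

## Appendix A: Proof of Lemma 1

*Part 1.* Let $\Sigma$ be optimal in (7), and let $A$ be its first map. Then
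$$F_n(\Theta,S_0)=I(\Theta,A;Y_1)+I(\Theta,\Sigma;Y_2^n|Y_1).$$
Given $(\Theta,A,Y_1)$, the plan $\Sigma$ is independent of $S_1$. The law of $Y_2^n$ given $(\theta,\sigma,y_1,s_1)$ is a mixture, over $s_0$, of laws produced by plans from $s_1$. It therefore lies in $\mathcal P_{n-1}(s_1)$. Conditionally on $y_1$, the pair $(\Theta,\Sigma)$ thus defines an extension of $((\Theta,A),S_1)$, which proves the claim.

*Part 2.* Iterating part 1 with $\Theta=A^{i-1}$ gives $F_N(P_{S_0})\le NC_N$.

Conversely, given $P(a^N\|y^{N-1})$, draw in advance an independent $A_i$ for every $(a^{i-1},y^{i-1})$. The resulting table $\Omega$ is independent of $S_0$ and determines a plan. Also $P(y_i|\omega,y^{i-1})=P(y_i|a^i,y^{i-1})$. Hence $I(\Omega;Y^N)=I(A^N\to Y^N)$.

*Part 3.* Move probability $\epsilon$ from $\omega$ to a new index with the same value of $\Theta$ and with the output laws $Q_s$. The result is again an extension. The right derivative of the mutual information at $\epsilon=0$ equals the left side of (8) minus the right side, and it is $+\infty$ if the left side is infinite. By optimality this derivative is not positive.

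*Part 4.* Choosing the plan independently of $\Theta$ shows that $F_n(\Theta,S)\ge F_n(P_S)$. Next,
$$\sum_sb(s)F_n(s)-\ln|\mathcal S|\le F_n(b)\le\sum_sb(s)F_n(s).$$
The upper bound holds because $I(\Sigma;Y^n)\le I(\Sigma;Y^n|S)$ when $\Sigma$ and $S$ are independent. For the lower bound, draw an optimal plan for each $s$ independently, run the one for the actual initial state, and use $I(\Sigma;Y^n)\ge I(\Sigma;Y^n|S)-H(S)$.

It remains to compare two initial states $s$ and $s'$. From $s$, send independent uniform inputs until the time $\nu$ at which $s'$ is reached. Then run an independent optimal plan $\Sigma$ for $s'$. Strong connectivity gives $\mathbb E\nu<\infty$, and hence $H(\nu)<\infty$. Therefore
$$F_n(s)\ge I(\Sigma;Y^n|\nu)-H(\nu)\ge F_n(s')-\mathbb E\nu\,\ln|\mathcal Y|-H(\nu).\qquad∎$$

## Appendix B: Proof of Lemma 3

The *visible word* of $y^N$ lists the output types and the labels of the reads and tests. Let $J(y^N)$ be the largest score of a sequence of operations with this visible word. Define
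$$Z=\sum_{y^N}e^{J(y^N)},\qquad T(y^N)=e^{J(y^N)}/Z.$$

Cut $y^N$ after each test output, and call the pieces *cycles*. Tests reset the state, so $J$ is the sum of the optimal scores $J_{\mathrm{cyc}}$ of the cycles. Let $\kappa=G(\delta)\le\delta/16$, and let $\mu\le\kappa$ be the largest score of a single write. A cycle with $n_{\mathsf w}$ writes satisfies
$$n_{\mathsf w}\mu\le J_{\mathrm{cyc}}\le n_{\mathsf w}\mu+\kappa.\tag{18}$$

*Step 1: Regret.* Along a realization of any policy, put
$$\phi_i=\ln2-H(Y_i|U^i=u^i,Y^{i-1}=y^{i-1}).$$
The belief $b=P(s_{i-1}|u^i,y^{i-1})$ has entries at least $1/(2|\mathcal S|)$. It is uniform at the start of every cycle.

Call a strategy *pure* if only its bit $e$ may depend on the state. A pure strategy with operation $o$ has $\phi_i\le G(\langle b,\theta_o\rangle)$, with equality if $e$ is constant. It updates the belief to $bP_o$, because either the output is independent of the state or the rows of $P_o$ are equal.

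If a strategy is not pure, two states have output laws with different two-point supports. Each support point has probability at least $1/4$, so these laws are at total variation distance at least $1/4$. By Pinsker's inequality, the mutual information between the state and the output is at least $\frac1{2|\mathcal S|}\cdot\frac1{16}=\delta$. The output entropy given the state is at least $\ln2-\kappa$. Hence $\phi_i\le\kappa-\delta$.

Define the *regret* of a cycle as $J_{\mathrm{cyc}}$ minus the sum of its $\phi_i$. If all its strategies are pure, the regret is at least $J_{\mathrm{cyc}}$ minus the score of the operations used, which is nonnegative. Otherwise, since a cycle contains at most one test, (18) shows that the regret is at least $\delta-2\kappa\ge\gamma$. By definition,
$$I(U^N\to Y^N)=H(Y^N)+\mathbb EJ(Y^N)-N\ln2-\mathbb E[\text{total regret}].\tag{19}$$

Now draw a visible word according to $T$, and send the best operations for it, with independent uniform bits and masks. Then $Y^N\sim T$ and the regret is zero. Therefore
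$$NC_N\ge\ln Z-N\ln2.\tag{20}$$

*Step 2: The effect of the memory.* Fix a $k$-policy, and divide time into blocks of length $n=2L+2$. In a given block, consider the pattern of one test, $L$ writes, $L$ reads and one test. When the output types follow this pattern, the last $n-1$ steps form a cycle with visible labels $\boldsymbol\zeta$. Let $j$ be the time of the first read in the pattern.

Let $\mathcal E_1$ be the event that, through time $j$, the types follow the pattern and the strategies of this cycle are pure. Let $\mathcal E_2$ be the corresponding event for the remaining $L$ steps. On $\mathcal E_1$, the word $\mathbf Z$ of written labels is well defined.

For each $(u_j,y^j)$ that is possible on $\mathcal E_1$, choose a most likely value of $\mathbf Z$ given $(u_j,y^j,\mathcal E_1)$. Let $\mathcal D(y^j)$ be the set of these values as $u_j$ varies. On $\mathcal E_1$, the output $y_j$ determines the strategy $A_j$ up to its $|\mathcal S|$ bits. Hence
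$$|\mathcal D(y^j)|\le2^{|\mathcal S|}k.\tag{21}$$
Call the block *marked* if it follows the pattern and $\mathbf z^*(\boldsymbol\zeta)\notin\mathcal D(y^j)$. This property is determined by the outputs up to the end of the block.

The output of a pure read is independent of the state, and so are the type and label of a pure test. Since the policy has first-order memory, the probability of $\mathcal E_2$ with prescribed labels, given $(U^j,Y^j)$, depends only on $(U_j,Y^j)$. Given $(U_j,Y^j,\mathcal E_1)$, this event is therefore independent of $\mathbf Z$.

Any value outside $\mathcal D(Y^j)$ has conditional probability at most $1/2$. So, given that the block is marked and $\mathcal E_1\cap\mathcal E_2$ occurs, we have $\mathbf Z\ne\mathbf z^*(\boldsymbol\zeta)$ with probability at least $1/2$. In that case the regret is at least $\gamma$, by the first condition of the lemma. If the block is marked and $\mathcal E_1\cap\mathcal E_2$ fails, the regret is at least $\gamma$ by Step 1.

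Let $K(y^N)$ count the marked blocks. We have shown that the expected total regret is at least $\frac\gamma2\mathbb EK$. Combining this with (19), (20) and the inequality $H(P)+\mathbb E_Pf\le\ln\sum e^f$ gives
$$I(U^N\to Y^N)\le NC_N+\ln\mathbb E_T\,e^{-\gamma K/2}.\tag{22}$$

*Step 3: The frequency of marked blocks.* Changing the outputs in one block changes the number of writes by at most $n$. It affects at most $n+1$ cycles of either sequence. By (18), $J$ changes by at most $3n\kappa\le n\ln(4/3)$.

The output alphabet has $6|\mathcal Z|$ letters. Hence, under $T$ and given all outputs outside a block, each value of the block has probability at least $(8|\mathcal Z|)^{-n}$.

Exactly $(2|\mathcal Z|)^n$ values of the block follow the pattern. By (21) and the second condition of the lemma, at least half of them are marked, whatever the past. So each block is marked with $T$-probability at least $4^{-n}/2$ given the past. Using $1-e^{-\gamma/2}\ge\gamma/4$, we obtain
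$$\ln\mathbb E_T\,e^{-\gamma K/2}\le-\lfloor N/n\rfloor\,\frac{\gamma\,4^{-n}}8.$$
Together with (1), (14) and (22), this yields
$$\Delta_k\ge\frac{\gamma\,4^{-n}}{8n}\ge\gamma\,8^{-2L-3}.\qquad∎$$

## Appendix C: Proof of Lemma 4

Take any sequence of plans with lengths $N\to\infty$. Let $\pi$ be a limit point of the distributions
$$\pi_N(s,x)=\frac1N\sum_{i=1}^NP(S_{i-1}=s,X_i=x).$$
Shifting the time index changes these averages by at most $1/N$. Hence
$$\sum_x\pi(s^+,x)=\sum_{s,x,y}\pi(s,x)W(y,s^+|x,s).$$

The state marginal of $\pi$ is therefore stationary for the chain driven by $\pi(x|s)$. Its support is a union of closed irreducible classes of that chain. Each class is an end component, and the inputs used by $\pi$ keep the state inside it. Every end component lies in a component, so $\pi$ gives zero mass to non-internal pairs $(s,x)$. This holds for every limit point of every sequence of plans, which proves the lemma. ∎

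## References

[1] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Dev.*, vol. 2, pp. 289–293, 1958.

[2] E. Shemuel, O. Sabag and H. H. Permuter, "Finite-state channels with feedback and state known at the encoder," *IEEE Trans. Inf. Theory*, vol. 70, pp. 1610–1628, 2024. Theorem numbers refer to arXiv:2212.12886.

[3] H. H. Permuter, T. Weissman and A. J. Goldsmith, "Finite state channels with time-invariant deterministic feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] H. H. Permuter, P. Cuff, B. Van Roy and T. Weissman, "Capacity of the trapdoor channel with feedback," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] E. Shemuel, O. Sabag and H. H. Permuter, "The feedback capacity of noisy output is the state (NOST) channels," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[6] A. Gorle, M. Ho and T. Weissman, "Feedback can increase capacity of a DMC with one-step state lookahead at the encoder," arXiv:2612.32614, 2026.

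[7] E. Shemuel, O. Sabag and H. H. Permuter, "Capacity of the binary energy harvesting channel," arXiv:2502.07566, 2025.

[8] S. Tatikonda and S. Mitter, "The capacity of channels with feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[9] L. de Alfaro, *Formal Verification of Probabilistic Systems*, Ph.D. thesis, Stanford University, 1997.

[10] J. Wolfowitz, *Coding Theorems of Information Theory*, 3rd ed. Springer, 1978.

[11] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," arXiv:1701.02119, 2017.

[12] I. Tal, "On the construction of polar codes for channels with moderate input alphabet sizes," *IEEE Trans. Inf. Theory*, vol. 63, pp. 1501–1509, 2017.

[13] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[14] C. Derman and R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," *Ann. Math. Statist.*, vol. 37, 1966.

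[15] M. O. Rabin, "Probabilistic automata," *Inf. Control*, vol. 6, 1963.

[16] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nat. Commun.*, vol. 9, 2018.

[17] O. Sabag, H. H. Permuter and H. D. Pfister, "A single-letter upper bound on the feedback capacity of unifilar finite-state channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.
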